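# On the Number of Harmonics Needed to Approach the IOS-Gain of a Linear System

Claude

*Autonomous unpublished manuscript*

**Abstract**

The minimum Input-to-Output Stability (IOS) gain of a stable linear system can be approached by periodic inputs. This paper studies how many harmonics these inputs must contain. Consider an exponentially stable, linear time-invariant system of order $n$, with Euclidean input and output norms. We show that there is an absolute constant $K$ such that, for all $N\ge(2n)^K$, the minimum IOS-gain is at most $1+K\sqrt n/\ln N$ times the asymptotic gain for periodic inputs with $N$ harmonics. The estimate does not depend on the poles or on the numbers of inputs and outputs. A bank of lightly damped oscillators shows that it is sharp up to a constant factor. Consequently, $\exp(\Theta(\sqrt n))$ harmonics are sufficient, and in the worst case necessary, for reaching any fixed fraction $\theta\in(0,1)$ of the gain.

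## 1. Introduction

Gains are the quantitative content of Input-to-State Stability [18] and of its output version, IOS. Karafyllis [11] proved that the minimum IOS-gain $\gamma$ of a strictly causal, input-to-state stable linear system equals its minimum output asymptotic gain, and that periodic inputs determine both. He also derived the lower bound for $\gamma$ that a single sinusoid provides (Section 5.3 in [11]). Between one sinusoid and all periodic inputs lie the periodic inputs with $N$ harmonics, and we denote the corresponding gain by $\gamma_N$. This leads to the following question: *how large must $N$ be, in terms of the order $n$ alone, for $\gamma_N$ to be comparable to $\gamma$?*

For single-input-single-output (SISO) systems it is known that $\gamma\le2n\gamma_1$, and that the linear growth in $n$ cannot be improved (see [4,9]). Gains for inputs of prescribed period, with no limit on the number of harmonics, were recently computed in [16]. For *undamped* sums of $n$ exponentials, the invariant uniform approximation property [3,5] gives $\exp(O(n))$ harmonics at any fixed accuracy. A stable system may combine arbitrary damping with widely separated time scales, and we know of no earlier result showing that a number of harmonics depending only on $n$ suffices.

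We show that the largest value of $\gamma/\gamma_N$ among stable systems of order $n$ is $1+\sqrt n/\ln N$ up to constant factors, as soon as $N$ exceeds a fixed power of $2n$. Thus, in the worst case, one harmonic loses a factor of order $n$ (for SISO systems), a large fixed power of $n$ harmonics loses a factor of order $\sqrt n/\ln n$, and a bounded loss requires $\exp(\Theta(\sqrt n))$ harmonics.

The upper bound rests on a theorem about matrices of rank $n$, which is applied to the Hankel kernel of the system. Its proof borrows several ideas. Large structured submatrices of low-rank matrices, at a cost of about $\sqrt n$ in the exponent, appear in [2,10,12], and a decrement argument for the factorization norm appears in [1]. Decompositions of a measure that trade entropy for covariance were studied in [7]. The amplification of an inner product by a function of low degree is familiar from quantum communication [17]. We also use Maurey's sampling argument [15], combined with $L^p$ estimates as in [6]. The lower bound adapts Méla's use of Riesz products [13].

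Section 2 introduces the notions that we need. Section 3 presents the example that gives the lower bound. The main results are stated and proved in Section 4, and two consequences are derived in Section 5. Section 6 lists what remains open.

**Notation.**

* $|x|$ is the Euclidean norm and $x'$ the transpose. For a matrix, $|A|$, $\|A\|_{HS}$ and $\|A\|_{tr}$ are the induced, Hilbert–Schmidt and trace norms.
* $K$ denotes a positive absolute constant that may change from line to line. We write $f\lesssim g$ for $f\le Kg$, and $f=O(g)$ for $|f|\le Kg$.
* $E_P$ is the expectation under a probability measure $P$.
* For a function on a circle or a torus, $\|f\|_W$ is the sum of the moduli of its Fourier coefficients.

## 2. Notions for Linear Systems and Matrices

We consider systems of order $n$ of the form

$$\dot x=Ax+Bu,\qquad y=Cx,\tag{2.1}$$

where $x\in\Re^n$, $u\in\Re^m$, $y\in\Re^p$ and $A$ is Hurwitz. The transfer function is $G(s)=C(sI-A)^{-1}B$.

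**Definition 2.1 (Gains):** **(a)** *The minimum IOS-gain $\gamma$ is the supremum of $|y(t)|$ over all $t\ge0$ and all measurable inputs with $\sup|u|\le1$, for $x(0)=0$.*

**(b)** *A periodic input with $N$ harmonics is a function $u(t)=\sum_{j=1}^N(\alpha_j\cos\omega_jt+\beta_j\sin\omega_jt)$, where $\alpha_j,\beta_j\in\Re^m$ and the $\omega_j\ge0$ are integer multiples of one frequency.*

**(c)** *The gain $\gamma_N$ is the supremum of $\limsup_{t\to+\infty}|y(t)|$ over all periodic inputs with $N$ harmonics and $\sup|u|\le1$.*

**Remark 2.2:** **(i)** The inputs in (c) form a class that is invariant under shifts and time reversal. With $u$ ranging over this class, the variation of constants formula gives

$$\gamma=\max_{|v|=1}\int_0^\infty|B'e^{A't}C'v|\,dt,\qquad \gamma_N=\sup_u\left|\int_0^\infty Ce^{At}Bu(t)\,dt\right|\le\gamma.\tag{2.2}$$

**(ii)** Such an input has the form $\sum c_\omega e^{i\omega t}$ with at most $2N$ terms. Parseval's identity gives

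$$\sum|c_\omega|\le\sqrt{2N}.\tag{2.3}$$

From now on, $x$ and $y$ index the rows and columns of real matrices, which we regard as functions on a finite set $X\times Y$.

**Definition 2.3 (Matrix Notions):** **(a)** *The factorization norm $\|U\|_{fac}$ is the infimum of $\max_x|f(x)|\max_y|g(y)|$ over all representations $U(x,y)=f(x)'g(y)$.*

**(b)** *Let $M$ be a matrix and $P=\mu\times\nu$ a product probability measure on $X\times Y$. We set*

$$F(P)=\left\|\left(\sqrt{\mu(x)}\,M(x,y)\sqrt{\nu(y)}\right)_{x,y}\right\|_{tr},\qquad \ell(P)=E_P|M|.$$

*A balanced factorization for $P$ is a representation $M(x,y)=a(x)'b(y)$ on the support of $P$ with $E_\mu aa'=E_\nu bb'=S=\mathrm{diag}(s_1,s_2,\dots)$ and $s_1\ge s_2\ge\dots>0$. For $k>0$, and with $0/0=0$, we set*

$$\Phi_k(P)=E_P\frac{M^2}{|M|+|a||b|/k}.$$

**(c)** *For $Q\ll P$ we set $D(Q|P)=E_Q\ln(Q/P)$ and $L(Q|P)=\ln\max(Q/P)$.*

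**(d)** *A decomposition of $P$ is a finite convex combination $P=\sum p_jP_j$ of product probability measures, with $p_j>0$. It is $\lambda$-optimal if it minimizes*

$$\sum p_j\big(F(P_j)+\lambda\,\ell(P_j)L(P_j|P)\big).$$

**Remark 2.4:** **(i)** The norm $\|\cdot\|_{fac}$ is submultiplicative for the entrywise product.

**(ii)** The singular value decomposition provides a balanced factorization, for which $F(P)=\mathrm{tr}\,S=E|a|^2=E|b|^2$ and $E_PM^2=\mathrm{tr}\,S^2$. For an arbitrary factorization $M=a'b$ on the support of $P$, and for $M$ of rank at most $n$, we have

$$F(P)\le\tfrac12\left(E_\mu|a|^2+E_\nu|b|^2\right),\qquad F(P)^2\le nE_PM^2.\tag{2.4}$$

**(iii)** A $\lambda$-optimal decomposition exists, because the pairs $(Q,F(Q)+\lambda\ell(Q)L(Q|P))$, for product measures $Q\ll P$, form a compact set, whose convex hull is compact. Comparison with the trivial decomposition gives

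$$\sum p_j\ell(P_j)L(P_j|P)\le F(P)/\lambda.\tag{2.5}$$

## 3. Motivating Example

Let $n\ge2$, let $q$ be the integer part of $n/2$, and let $\delta=2^{-q-1}$. Consider the SISO system with impulse response

$$h(t)=\delta e^{-\delta t}g(t),\qquad g(t)=\sum_{j=1}^q\cos3^jt.\tag{3.1}$$

It consists of $q$ oscillators and has a stable realization of order $n$. We estimate its gains by means of the Riesz products $R_z(t)=\prod_{j=1}^q(1+z\cos3^jt)$.

The mean of $gR_z$ over $[0,2\pi]$ is $qz/2$, and $|R_z|\le\sqrt e$ for $z=i/\sqrt q$. Hence the mean of $|g|$ is at least $\sqrt q/(2\sqrt e)$. Since $\delta\le1/4$, summation over periods gives

$$\gamma\ge\frac{2\pi\delta}{e^{2\pi\delta}-1}\cdot\frac{\sqrt q}{2\sqrt e}\ge\frac{\sqrt q}{9}.\tag{3.2}$$

Now let $|z|\le1$. The frequencies of $R_z$ are distinct multiples of 3. Its Fourier coefficients have moduli at most 1, and these moduli sum to at most $2^q$. At most one frequency lies at distance less than $3/2$ from a given real number. Therefore

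$$\left|\int_0^\infty\delta e^{-\delta t}R_z(t)e^{i\omega t}dt\right|\le1+\tfrac23\,2^q\delta\le2\quad\text{for all }\omega\in\Re.\tag{3.3}$$

Let $u$ have $N$ harmonics and $\sup|u|\le1$, and define the polynomial $w(z)=\int_0^\infty\delta e^{-\delta t}R_z(t)u(t)\,dt$. Its derivative at 0 is $\int_0^\infty hu\,dt$. By (2.3) and (3.3), $|w|\le2\sqrt{2N}$ on the unit disc. For $z\in[-1,1]$ we have $R_z\ge0$, so (3.3) with $\omega=0$ gives $|w(z)|\le2$.

By Cauchy's estimates, the Taylor polynomial of $w$ of degree $d=\lceil\log_2(2\sqrt{2N})\rceil$ differs from $w$ by at most 1 on $[-1/2,1/2]$, and so is bounded by 3 there. Bernstein's inequality bounds its derivative at 0 by $6d$. Consequently,

$$\gamma_N\le15\log_2(2N)\quad\text{for all }N\ge1.\tag{3.4}$$

Thus, for this system, $\gamma_N$ is a negligible fraction of $\gamma$ unless $\ln N$ is of order at least $\sqrt n$. The next section shows that no system of order $n$ is essentially worse.

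## 4. Main Results

**Theorem 4.1:** *There are absolute constants $K,c>0$ with the following properties.*

**(a)** *For every system (2.1) of order $n$ with $A$ Hurwitz, and every $N\ge(2n)^K$,*

$$\gamma_N\le\gamma\le\left(1+\frac{K\sqrt n}{\ln N}\right)\gamma_N.\tag{4.1}$$

**(b)** *For every $n\ge2$ there is a SISO system of this type with $\gamma>0$ and $\gamma\ge\dfrac{c\sqrt n}{\ln(2N)}\gamma_N$ for all $N\ge1$.*

**Remark 4.2:** Some restriction on $N$ is needed in (a). For SISO systems, (2.3) gives $\gamma_N\le\sqrt{2N}\gamma_1$. Since $\gamma/\gamma_1$ can be of order $n$, the ratio $\gamma/\gamma_N$ can be of order $n/\sqrt N$.

Part (a) will be deduced from our second result.

**Theorem 4.3:** *There is an absolute constant $K_0$ such that, for every real matrix $M$ of rank at most $n$ and every $k\ge\ln(2n)$, there is a matrix $U$ with $\max|U(x,y)|\le1$, $\|U\|_{fac}\le e^{K_0k}$ and*

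$$\sum_{x,y}|M(x,y)|\le\left(1+\frac{K_0\sqrt n}{k}\right)\sum_{x,y}U(x,y)M(x,y).\tag{4.2}$$

The proofs use three lemmas. The first removes the large values of a matrix by a change of product measure, with no reference to the rank.

**Lemma 4.4:** *Let $P$ be a product measure with $E_P\big(M^2/(\tau+|M|)\big)\le\delta$, where $0<\delta\le\tau$. Then there is a product measure $Q\ll P$ with $L(Q|P)\le F(P)/\tau+4$ and $E_QM^2\lesssim\tau\delta$.*

The second controls the components of an optimal decomposition.

**Lemma 4.5:** *Let $M$ have rank at most $n$. Let $0<k\le\sqrt n$, $\theta=k/\sqrt n$ and $\lambda\ge1/\theta$. If $Q$ is a component of a $\lambda$-optimal decomposition and $\Phi_k(Q)\le\theta\ell(Q)$, then $F(Q)\lesssim(\sqrt{n\lambda\theta}+\lambda)\ell(Q)$.*

The third, which is in the spirit of Peller's theory of Hankel operators [14], states that an impulse response occupies few time scales.

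**Lemma 4.6:** *Let $h$ be the impulse response of a stable SISO system of order $n$, with $\int_0^\infty|h|=1$. Let $w_j=\int_{2^j}^{2^{j+1}}|h|$ for $j\in\mathbb Z$. For $\eta\in(0,1]$, the number of indices with $w_j>\eta$ is $O(n\ln(2n/\eta))$.*

We now turn to the proofs.

**Proof of Lemma 4.4:** By scaling, we may assume that $\tau=1$, so that $\delta\le1$. We may also assume that $F_0:=F(P)>0$, since otherwise $Q=P$ works. Define

$$\varphi(z)=\frac{z^2}{1+|z|},\qquad\psi_t(z)=\varphi(z)\max\left(1+tz,\tfrac14\right).$$

The function $\varphi$ is convex. Let $(Q,t)$, with $Q=\mu\times\nu$, minimize

$$\Psi(Q,t)=F(Q)+6D(Q|P)+\frac{F_0}{\delta}E_Q\psi_t(M)+F_0(1-\sqrt t)$$

over product measures $Q\ll P$ and $t\in[0,1]$. Below, expectations and norms $\|\cdot\|_r$ refer to $Q$. Since $\Psi(P,0)\le3F_0$, we have

$$F(Q)\le3F_0,\qquad D(Q|P)\le F_0/2,\qquad E\varphi(M)\le12\delta.\tag{4.3}$$

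We shall prove that $EM^2\lesssim\delta$. Let $a,b,S$ be a balanced factorization for $Q$, and put $\bar a=Ea$, $\bar b=Eb$.

*Step 1: Quadratic forms.* Let $H$ be symmetric and let $\zeta(x)$ have mean zero. Replace $\mu$ by $(1+\varepsilon\zeta)\mu$, and bound $F$ by applying (2.4) to the factorization $e^{-\varepsilon H/2}a$, $e^{\varepsilon H/2}b$. This gives an upper bound for $\Psi$ that is smooth in $\varepsilon$ and exact at $\varepsilon=0$. Its coefficient of $\varepsilon^2$ must be non-negative, that is,

$$\tfrac12E|Ha|^2-\tfrac12E(\zeta\,a'Ha)+3E\zeta^2\ge0.$$

The choice $\zeta=(a'Ha-Ea'Ha)/12$ yields

$$\mathrm{Var}(a'Ha)\le24E|Ha|^2.\tag{4.4}$$

The same inequality holds for $b$.

*Step 2: Row and column means.* Let $r(x)=\bar b'a(x)=E_\nu M(x,\cdot)$. Bessel's inequality gives $\sum\bar b_i^2/s_i\le1$, while $\|r\|_2^2=\sum s_i\bar b_i^2$. Hence $|\bar b|^2\le\|r\|_2$. Taking $H=\bar b\bar b'$ in (4.4), we obtain

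$$Er^4\le\|r\|_2^4+24\|r\|_2^3.$$

By convexity, $E\varphi(r)\le12\delta$. Since $z^2\lesssim\varphi(z)+\varphi(z)^{2/3}|z|^{4/3}$, Hölder's inequality gives

$$\|r\|_2^2\lesssim\delta+\delta^{2/3}\left(\|r\|_2^{4/3}+\|r\|_2\right).$$

Therefore $\|r\|_2\lesssim\delta^{1/2}$ and $\|r\|_3\le\|r\|_4\lesssim\delta^{3/8}\le\delta^{1/3}$. The column means obey the same bounds. For $\rho:=M-(a-\bar a)'(b-\bar b)=\bar b'a+\bar a'b-\bar a'\bar b$, we conclude that

$$\|\rho\|_2\lesssim\delta^{1/2},\qquad\|\rho\|_3\lesssim\delta^{1/3},\qquad|\bar a|+|\bar b|\lesssim1.\tag{4.5}$$

*Step 3: The third moment.* Put $T_{ijl}=Ea_ia_ja_l$. For fixed $l$, let $H_{ij}=T_{ijl}$ if $i,j\ge l$, and $H_{ij}=0$ otherwise. Then $E|Ha|^2\le s_l\|H\|_{HS}^2$, and (4.4) gives

$$\|H\|_{HS}^2=\mathrm{Cov}(a_l,a'Ha)+\bar a_l\,\mathrm{tr}(HS)\le\left(\sqrt{24}\,s_l+|\bar a_l|\,\|M\|_2\right)\|H\|_{HS}.$$

We divide by $\|H\|_{HS}$, square and sum over $l$. By the symmetry of $T$ and (4.5), $\sum T_{ijl}^2\lesssim EM^2$. The same holds for the tensor of $b$, and $EM^3$ is the inner product of the two tensors. Thus

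$$|EM^3|\lesssim EM^2.\tag{4.6}$$

*Step 4: Joint variation.* Let $\zeta=a_i-\bar a_i$ and $\chi=b_i-\bar b_i$, and replace $Q$ by $(1+\varepsilon\zeta)\mu\times(1-\varepsilon\chi)\nu$. By (2.4), $F$ is bounded by an affine function of $\varepsilon$ that is exact at 0. The second-order condition gives

$$\frac{F_0}{\delta}E\big(\psi_t(M)\zeta\chi\big)\le3(E\zeta^2+E\chi^2)\le6s_i.$$

Summing over $i$ and using (4.3), we get

$$E\big(\psi_t(M)(M-\rho)\big)\le18\delta.\tag{4.7}$$

*Step 5: Variation of $t$.* We have $t>0$, because $1-\sqrt t$ has slope $-\infty$ at 0. The right derivative of $\psi_t$ with respect to $t$ is $\dot\psi_t(z)=z\varphi(z)\mathbf 1_{\{tz>-3/4\}}$. If $t<1$, minimality gives $E\dot\psi_t(M)\ge\delta/(2\sqrt t)$. If $t=1$, then (4.3) gives $E\dot\psi_t(M)\ge-9\delta$. In both cases

$$E\dot\psi_t(M)\ge\frac{\delta}{2\sqrt t}-10\delta.\tag{4.8}$$

The difference $z\psi_t(z)-\dot\psi_t(z)$ equals $tz^2\varphi(z)$ when $tz>-3/4$. Otherwise it equals $-|z|\varphi(z)/4$, which is at least $-tz^2\varphi(z)/3$. Since $0\le|z|^3-z^2\varphi(z)\le z^2$, it follows that

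$$z\psi_t(z)-\dot\psi_t(z)\ge t\left(\tfrac13|z|^3+\tfrac23z^3-z^2\right).\tag{4.9}$$

Combining (4.6)–(4.9) with the bound $0\le\psi_t(z)\le|z|+tz^2$, we obtain

$$tE|M|^3+\frac{\delta}{\sqrt t}\lesssim\delta+tEM^2+\|M\|_2\|\rho\|_2+t\|M\|_3^2\|\rho\|_3.\tag{4.10}$$

Write $E|M|^3=\delta Z$. Since $z^2\lesssim\varphi(z)+\sqrt{\varphi(z)|z|^3}$, we have $EM^2\lesssim\delta(1+\sqrt Z)$. If $Z\ge1$, then (4.5) and (4.10) give

$$tZ+t^{-1/2}\lesssim Z^{1/4}+tZ^{2/3}.$$

For $Z$ above an absolute constant, the last term is absorbed by the left-hand side. Moreover, $tZ+t^{-1/2}\ge Z^{1/3}$. Hence $Z\lesssim1$ and $EM^2\lesssim\delta$.

*Step 6: Truncation.* Let $f$ be the density of $\mu$ with respect to the first factor of $P$, and let $D_1=E_\mu\ln f$. Then $E_\mu\max(\ln f,0)\le D_1+1/2$, so the set $\{\ln f\le2D_1+1\}$ has $\mu$-measure at least $1/2$. Condition $\mu$ on this set, and treat $\nu$ in the same way. The resulting product measure has $L\le2D(Q|P)+2+2\ln2\le F_0+4$, and $EM^2$ has increased by a factor of at most 4. The proof is complete. ◁

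**Proof of Lemma 4.5:** Let $Q=\mu\times\nu$ be a component of a $\lambda$-optimal decomposition of $P$. Write $F=F(Q)$ and $\ell=\ell(Q)$, assume that $F>0$, and let $a,b,S$ be balanced for $Q$. Let $X_0$ be the set of points in the support of $\mu$ with $|a(x)|^2\le4F$ and $E_\nu|M(x,\cdot)|\le4\ell$. Define $Y_0$ similarly. Both sets have measure at least $1/2$.

Let $\mu_1$ be a probability measure on $X_0$. For small $\varepsilon>0$, write $\mu=\varepsilon\mu_1+(1-\varepsilon)\mu_\varepsilon$ and split $Q$ accordingly. The two new components have values of $L(\cdot|P)$ that exceed $L(Q|P)$ by at most $L(\mu_1|\mu)$ and $-\ln(1-\varepsilon)$, respectively. The function $\ell(\cdot)$ is affine, and $\ell(\mu_1\times\nu)\le4\ell$. By (2.4),

$$(1-\varepsilon)F(\mu_\varepsilon\times\nu)\le F-\tfrac\varepsilon2\left(E_{\mu_1}|a|^2+F\right).$$

The splitting cannot decrease the cost. Dividing by $\varepsilon$ and letting $\varepsilon\to0$, we get

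$$E_{\mu_1}|a|^2+F-2F(\mu_1\times\nu)\le2\lambda\ell\big(4L(\mu_1|\mu)+1\big).\tag{4.11}$$

We have $F(\mu_1\times\nu)=\|(E_{\mu_1}aa')^{1/2}S^{1/2}\|_{tr}$. By the polar decomposition, the left-hand side of (4.11) equals $\|V_1-S^{1/2}\|_{HS}^2$ for some square matrix $V_1$ with $V_1'V_1=E_{\mu_1}aa'$. A probability measure $\nu_1$ on $Y_0$ gives a matrix $V_2$ in the same way. Then

$$F(\mu_1\times\nu_1)=\|V_1V_2'\|_{tr}\ge\mathrm{tr}(V_1V_2')\ge\tfrac12\left(F-\|V_1-S^{1/2}\|_{HS}^2-\|V_2-S^{1/2}\|_{HS}^2\right),$$

where the gap in the last inequality is $\frac12\|V_1+V_2-S^{1/2}\|_{HS}^2$. Thus every product measure $Q_1$ on $X_0\times Y_0$ satisfies

$$F(Q_1)\ge F/2-\lambda\ell\big(4L(Q_1|Q)+2\big).\tag{4.12}$$

Let $Q_0$ be $Q$ conditioned on $X_0\times Y_0$, so that $Q_0\le4Q$ and $F(Q_0)\le2F$. Put $\tau=\max(32\lambda\ell,4F/k)$. On $X_0\times Y_0$ we have $|a||b|/k\le\tau$, and therefore

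$$E_{Q_0}\frac{M^2}{\tau+|M|}\le4\Phi_k(Q)\le4\theta\ell\le\tau.$$

Lemma 4.4, applied to $Q_0$, provides $Q_1$ with $L(Q_1|Q)\le2F/\tau+6$ and $E_{Q_1}M^2\lesssim\tau\theta\ell$. By (4.12) and (2.4),

$$F/4\le F(Q_1)+26\lambda\ell\lesssim\ell\sqrt{n\lambda\theta}+\sqrt{F\ell\,n\theta/k}+\lambda\ell.$$

Since $n\theta/k=\sqrt n\le\sqrt{n\lambda\theta}$, the assertion follows. ◁

**Proof of Theorem 4.3:** Delete the zero rows and columns, and normalize so that $\sum|M(x,y)|=1$. Put $\nu_0(y)=\sum_x|M(x,y)|$. Auerbach's lemma gives a basis $e_1,\dots,e_r$ of the column space, of unit $\ell^1$ norm, in which column $y$ has coefficients of modulus at most $\nu_0(y)$. Put $\mu_0=r^{-1}\sum|e_i|$ and $P_0=\mu_0\times\nu_0$. Then $|M|\le nP_0$ entrywise.

Replace $M$ by the entrywise quotient $M/P_0$, which has the same rank. Now $\ell(P_0)=1$ and $|M|\le n$, so $F(P_0)\le n$ by (2.4). We must make $E_{P_0}(UM)$ large.

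Let $k_0=\min(k,\sqrt n)$, $\theta=k_0/\sqrt n$ and $\lambda_i=2^i/\theta$. Let $I=\lceil\log_2n\rceil$. We refine a decomposition of $P_0$ in stages $i=I,I-1,\dots,0$, starting with the single *active* component $P_0$. At stage $i$, each active component is replaced by a $\lambda_i$-optimal decomposition of it. A new component $Q$ is active if $\Phi_{k_0}(Q)\le\theta\ell(Q)$. Otherwise it is *retired* and is never changed again.

At all stages $\sum p_j\ell(P_j)=1$. Consider $\Lambda=\sum p_j\ell(P_j)L(P_j|P_0)$. By (2.5), stage $I$ increases $\Lambda$ by at most $n/\lambda_I\le1$. By (2.5) and Lemma 4.5, stage $i<I$ increases it by

$$O\left(\frac{\sqrt{n\lambda_{i+1}\theta}+\lambda_{i+1}}{\lambda_i}\right)=O(2^{-i/2}k_0+1).$$

At the end, therefore, $\Lambda\lesssim k_0+\ln(2n)\lesssim k_0$.

We claim that every final component satisfies

$$\Phi_k(P_j)\ge\frac{\ell(P_j)}{1+K\sqrt n/k}.\tag{4.13}$$

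For an active component, Lemma 4.5 with $\lambda=1/\theta$ gives $F\lesssim\sqrt n\,\ell$, and the Cauchy–Schwarz inequality gives $\Phi_k\ge\ell^2/(\ell+F/k)$. Retired components exist only if $\theta<1$, because $\Phi_{k_0}\le\ell$. In that case $k_0=k$ and $\Phi_k>k\ell/\sqrt n$. This proves (4.13).

Define the odd entire function

$$\sigma(z)=\frac2\pi\int_0^{3z}\frac{\sin^2s}{s^2}\,ds.$$

For $z\ge0$ we have $z/(1+z)\le\sigma(z)\le1$. Indeed, $\sigma(z)\ge z$ on $[0,1/3]$, and $1-\sigma(z)\le2/(3\pi z)\le1/(1+z)$ for $z\ge1/3$. Its Taylor coefficients satisfy $\sum|\sigma_i|k^i=\frac2\pi\int_0^{3k}s^{-2}\sinh^2s\,ds\le e^{6k}$.

Using the balanced factorization for $P_j$, let $U_j=\sigma\big(k\,a'b/(|a||b|)\big)$. Set $U_j=0$ where $a$ or $b$ vanishes and outside the support of $P_j$. Then $|U_j|\le1$ and $E_{P_j}(U_jM)\ge\Phi_k(P_j)$. By Remark 2.4(i), $\|U_j\|_{fac}\le e^{6k}$. Finally, define entrywise

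$$U=\sum_{j:\,L(P_j|P_0)\le\Lambda+k}p_j\frac{P_j}{P_0}U_j.$$

Then $|U|\le1$. Each $P_j/P_0$ has rank one, so $\|U\|_{fac}\le e^{\Lambda+7k}$. By Markov's inequality, the retained components have $\sum p_j\ell(P_j)\ge k/(\Lambda+k)$. Hence

$$E_{P_0}(UM)\ge(1+\Lambda/k)^{-1}(1+K\sqrt n/k)^{-1}.$$

Since $\Lambda\lesssim\min(k,\sqrt n)$, inequality (4.2) follows. The proof is complete. ◁

**Proof of Lemma 4.6:** The Hankel operator $\Gamma$ with kernel $h(x+y)$ on $L^2(0,\infty)$ has rank at most $n$ and norm at most 1. Hence $\int_0^\infty t\,h(t)^2dt=\|\Gamma\|_{HS}^2\le n$. Let $\Pi_j$ be the restriction to $[2^{j-2},2^{j+1}]$. For $i<j$,

$$\|\Pi_j\Gamma\Pi_j\|_{HS}^2\ge2^{j-1}\int_{2^j}^{2^{j+1}}h^2\ge\frac{w_j^2}{2},\qquad\|\Pi_i\Gamma\Pi_j\|_{HS}^2\le2^{i+1}\int_{2^{j-2}}^\infty h^2\le8n\,2^{i-j}.$$

In particular, there are unit vectors $f_j,g_j$ in the range of $\Pi_j$ with $\langle\Gamma f_j,g_j\rangle\ge w_j/\sqrt{2n}$.

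Let $d=\lceil2\log_2(4n^2/\eta)\rceil$. Suppose that $n+1$ indices with $w_j>\eta$ are at mutual distances at least $d$. The corresponding matrix $(\langle\Gamma f_i,g_j\rangle)$ is then strictly diagonally dominant, and so has rank $n+1$. This is impossible, so at most $nd$ indices have $w_j>\eta$. ◁

**Proof of Theorem 4.1:** Part (b) follows from (3.2) and (3.4). For part (a), fix $k\ge\ln(2n)$ and a small $\varepsilon>0$, and put $\beta=(1+K_0\sqrt n/k)^{-1}$. We first prove the following.

**Claim:** *Let $h$ be the impulse response of a stable SISO system of order $n$, with $\int_0^\infty|h|=1$. There is an input $u$ with at most $e^{Kk}(n/\varepsilon)^K$ harmonics, with frequencies in $2\pi\mathbb Q$, such that $\sup|u|\le1$ and $\int_0^\infty hu\ge\beta-O(\varepsilon)$.*

*Step 1: Selection of time scales.* Rescale time by a factor whose binary logarithm is uniform on $[0,1]$. The expected integral of $|h|$ over $\bigcup_j[(1-\varepsilon)2^j,(1+\varepsilon)2^j]$ is then $O(\varepsilon)$. Fix a factor for which this bound holds.

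Let $\mathcal J=\{j:w_j>(\varepsilon/n)^2\}$ and $J=|\mathcal J|$. Lemma 4.6 gives $J\lesssim n\ln(n/\varepsilon)$. Applied with $\eta=2^{-i}(\varepsilon/n)^2$ for $i\ge1$, it also gives $\sum_{j\notin\mathcal J}w_j=O(\varepsilon)$. In particular, $J\ge1$ for small $\varepsilon$.

*Step 2: One time scale.* Let $j\in\mathcal J$ and $T=2^j$. Divide $[0,\varepsilon T]\times[T,(2-\varepsilon)T]$ by a fine grid. The integrals of $h(x+y)$ over the cells form a matrix of rank at most $n$, and the sum of their moduli tends to $\iint|h(x+y)|$ as the grid is refined. Regard the matrix $U$ of Theorem 4.3 as a step function, equal to zero outside the rectangle, and define

$$v_j(t)=\frac1{\varepsilon T}\int U(x,t-x)\,dx.$$

This function is supported in $[T,2T]$ and satisfies $|v_j|\le1$. For a fine enough grid,

$$\int hv_j\ge(1-\varepsilon)\beta\int_{(1+\varepsilon)T}^{(2-\varepsilon)T}|h|.$$

Hence $\sum_{j\in\mathcal J}\int hv_j\ge\beta-O(\varepsilon)$.

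A factorization $U=f'g$ gives $v_j=(\varepsilon T)^{-1}\sum_if_i*g_i$. By Parseval's identity and the Cauchy–Schwarz inequality, the periodization of $v_j$ with any period at least $2T$ has

$$\|v_j\|_W\le(\varepsilon T)^{-1}\|f\|_{L^2}\|g\|_{L^2}\lesssim\varepsilon^{-1/2}e^{K_0k}.\tag{4.14}$$

*Step 3: Nesting the time scales.* Let $d=\lceil\log_2(32J)\rceil$. Split $\mathcal J$ into consecutive groups, numbered $l=1,\dots,q$ in increasing order, by cutting wherever two successive elements differ by more than $d$. Let $V_l$ be the sum of the $v_j$ in group $l$, and let $[s_l,t_l]$ be the smallest interval containing the corresponding dyadic intervals. With $\eta_l=s_l/(16J)$, we have

$$t_l/s_l\le2^{dJ},\qquad2t_l\le\eta_{l+1}.$$

Let $\chi_l$ be the trapezoid that equals 1 on $[-2\eta_l,2\eta_l]$ and vanishes outside $[-s_l/2,s_l/2]$. Periodize $V_l$ and $\chi_l$ with period $T_l=4t_l$. With $w=s_l/4-\eta_l$, the trapezoid is $(2w)^{-1}\mathbf 1_{[-w-2\eta_l,w+2\eta_l]}*\mathbf 1_{[-w,w]}$. As in (4.14), it follows that $\|\chi_l\|_W\le\sqrt{1+2\eta_l/w}\le1+1/J$.

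On the torus $\mathbb T=\prod_l(\Re/T_l\mathbb Z)$, define

$$\Omega(z)=\sum_{l=1}^qV_l(z_l)\prod_{i>l}\chi_i(z_i).$$

Since $|V_l|+\chi_l\le1$, induction on $q$ gives $|\Omega|\le1$. Moreover, $R:=\|\Omega\|_W\lesssim J\varepsilon^{-1/2}e^{K_0k}$.

Suppose that $|\xi_i|\le\eta_i$ for all $i$, and that $t\in[s_l-\eta_l,t_l+\eta_l]$. Then $\chi_l(t-\xi_l)=0$, while $\chi_i(t-\xi_i)=1$ and $V_i(t-\xi_i)=0$ for $i>l$. So $\Omega(t-\xi_1,\dots,t-\xi_q)=V_l(t-\xi_l)$. The integral of $|h|$ outside these disjoint intervals is $O(\varepsilon)$. Therefore

$$\int_0^\infty h(t)\,\Omega(t-\xi_1,\dots,t-\xi_q)\,dt=\sum_l\int_{s_l}^{t_l}V_l(t)h(t+\xi_l)\,dt+O(\varepsilon).\tag{4.15}$$

*Step 4: Smoothing.* The shifts $h(\cdot+s)$, $s\ge0$, lie in the unit ball of a subspace of $L^1(0,\infty)$ of dimension at most $n$. This ball is covered by $(3J/\varepsilon)^n$ balls of radius $\varepsilon/J$. Hence there is a closed set $Z_l\subseteq[0,\eta_l]$, of measure at least $\eta_l(\varepsilon/(3J))^n$, on which the shifts differ pairwise by at most $2\varepsilon/J$.

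Fix $s\in Z_l$ and let $\xi_l$ be uniform on $Z_l-s$, independently for each $l$. Then $|\xi_l|\le\eta_l$ and $\int_{\eta_l}^\infty|h(t+\xi_l)-h(t)|\,dt\le2\varepsilon/J$. Let $\kappa$ be the density of $\xi$ with respect to the normalized Haar measure of $\mathbb T$. Averaging (4.15), we obtain

$$\int_0^\infty h(t)\,(\Omega*\kappa)(t,\dots,t)\,dt\ge\beta-O(\varepsilon).\tag{4.16}$$

Furthermore, $\kappa\le\prod_l(T_l/\eta_l)(3J/\varepsilon)^n\le e^r$ for some $r$ with $2\le r\le(n/\varepsilon)^K$.

*Step 5: Sampling.* The function $\Omega$ is the expectation of a random function of the form $R\cos(\omega'z+\phi)$, obtained by sampling its Fourier series. Let $\Omega_1$ be the average of $N_1$ independent copies. Hoeffding's inequality, applied at each point of $\mathbb T$, shows that some realization satisfies $\|\Omega_1-\Omega\|_{L^r}\lesssim R\sqrt{r/N_1}$. If $r^*$ is the conjugate exponent, then $\|\kappa\|_{L^{r^*}}\le(\sup\kappa)^{1/r}\le e$. By Hölder's inequality,

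$$\sup_{\mathbb T}|\Omega_1*\kappa-\Omega*\kappa|\le\varepsilon\quad\text{for }N_1=\lceil KrR^2/\varepsilon^2\rceil.$$

Convolution creates no new frequencies. Thus $u(t)=(1+\varepsilon)^{-1}(\Omega_1*\kappa)(t,\dots,t)$ has at most $N_1\le e^{Kk}(n/\varepsilon)^K$ frequencies, and (4.16) gives $\int hu\ge\beta-O(\varepsilon)$.

In the original time variable, $u(t)=\mathcal U(t/\tilde T_1,\dots,t/\tilde T_q)$ for some $\tilde T_l>0$, where $\mathcal U$ is a trigonometric polynomial bounded by 1 on all of $(\Re/\mathbb Z)^q$. Replace the $\tilde T_l$ by nearby rational numbers. This preserves the bound $|u|\le1$ and, by dominated convergence, changes $\int hu$ arbitrarily little. The Claim is proved.

*Step 6: Several inputs and outputs.* Let $v$ attain the maximum in (2.2), and let $h(t)=B'e^{A't}C'v$. This function takes values in the range of $B'$, which has dimension at most $n$. By the embedding theorem of Figiel, Lindenstrauss and Milman [8], this range contains $O(n\varepsilon^{-2}\ln(1/\varepsilon))$ vectors $g_i$ such that

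$$(1-\varepsilon)|z|\le\sum_i|g_i'z|\le|z|$$

for all $z$ in it. Apply the Claim to each non-zero $g_i'h$, after normalization, to obtain inputs $u_i$. Then $u=\sum g_iu_i$ is periodic, $\sup|u|\le1$, and $\int_0^\infty h'u\ge(\beta-O(\varepsilon))\gamma$. By (2.2),

$$\gamma_N\ge(\beta-O(\varepsilon))\gamma\quad\text{whenever }N\ge e^{Kk}(n/\varepsilon)^K.$$

Put $\alpha=K_0\sqrt n/k$. Since $k\ge\ln(2n)$,

$$\beta-\frac1{1+2\alpha}\ge\frac16\min(\alpha,1/\alpha)\ge e^{-Kk}.$$

Taking $\varepsilon=e^{-K_1k}$ with a large absolute constant $K_1$, we obtain $\gamma\le(1+2\alpha)\gamma_N$ for all $N\ge e^{K_2k}$, where $K_2$ is absolute. For $N\ge(2n)^{K_2}$, the choice $k=K_2^{-1}\ln N$ gives (4.1). The proof is complete. ◁

## 5. Applications

### 5.1. Reaching a Prescribed Fraction of the Gain

For $n\ge2$ and $\theta\in(0,1)$, let $N(n,\theta)$ be the least $N$ such that $\gamma_N\ge\theta\gamma$ for every stable system (2.1) of order $n$. The two parts of Theorem 4.1 give

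$$c\,\theta\sqrt n\le\ln\big(2N(n,\theta)\big)\le K\left(\frac{\theta}{1-\theta}\sqrt n+\ln(2n)\right).\tag{5.1}$$

For fixed $\theta$, this means that $N(n,\theta)=\exp(\Theta(\sqrt n))$. The two sides of (5.1) also agree up to an absolute factor throughout the range $\ln(2n)/\sqrt n\le\theta\le1/2$. The lower bound already holds for SISO systems.

### 5.2. Reduced-Order Models of Infinite-Dimensional Systems

Consider a system with an integrable $p\times m$ impulse response, such as a stable delay system or PDE with this property. Let $\tilde G$ be its transfer function and $\tilde\gamma$ its minimum IOS-gain. Suppose that a stable model (2.1) of order $n$ satisfies

$$\sup_{\omega\in\Re}|G(i\omega)-\tilde G(i\omega)|\le\delta\tilde\gamma,\qquad0<\delta\le(2n)^{-K},$$

with $K$ as in Theorem 4.1. The estimates of [4,9] would involve the order, or all the Hankel singular values, of the error system. Theorem 4.1 involves only the order of the model.

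Indeed, (2.3) gives $\gamma_N\le(1+\delta\sqrt{2N})\tilde\gamma$. Taking $N=\lceil1/\delta\rceil$ in (4.1), we obtain

$$\gamma\le\left(1+\frac{K'\sqrt n}{\ln(1/\delta)}\right)\tilde\gamma\tag{5.2}$$

with an absolute constant $K'$. Thus a frequency-domain error of relative size $\exp(-K''\sqrt n)$, with $K''$ a large absolute constant, guarantees that the minimum IOS-gain of the model is at most twice that of the original system.

## 6. Concluding Remarks

For stable linear systems of order $n$ with Euclidean norms, and for $N\ge(2n)^K$, we have determined the worst ratio of the minimum IOS-gain to the gain for $N$ harmonics up to a constant factor (Theorem 4.1). We have not tried to make the constants explicit.

Two questions remain open. The first is the worst ratio for $1<N<(2n)^K$, where Remark 4.2 shows that a different mechanism appears. The second is the exact dependence of $N(n,\theta)$ on $1-\theta$ as $\theta\to1$, for which (5.1) gives only an upper bound.
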